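# The Exact Information Cost of Data Memorization via Hilbert's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the supersample setting, an adversary sees a trained model and $n$ pairs of points, and guesses which point of each pair was used for training. The known limits on its success come from Fano's inequality and the data processing inequality. We ask whether a learning algorithm can attain these limits, and show that it cannot. If the adversary makes $b$ errors on average, the membership bits have conditional entropy at most $\pi b$, whereas Fano's inequality allows about $b\log(n/b)$. The constant is that of Hilbert's inequality, and it is sharp. We then find the exact trade-off between conditional mutual information and recovery error, for every $n$ and every error rate, in terms of the principal eigenfunction of an explicit integral operator. Near random guessing, the information required is $3/2$ times the Fano value. A new change of measure inequality extends the trade-off to success probabilities and gives sharp thresholds for Rényi divergence and model size.

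## 1. Introduction

Memorization is often measured by how well the training set can be picked out of a larger pool. In the supersample setting [2], the pool $\tilde Z$ consists of $n$ pairs $\tilde Z_i=(Z_{i,0},Z_{i,1})$, with all $2n$ points i.i.d. from $P_Z$. An independent uniform vector $J\in\{0,1\}^n$ selects the training points $X_i=Z_{i,J_i}$ and leaves the ghost points $X_i'=Z_{i,1-J_i}$. A learning algorithm is a kernel $P_{W|X}$. The adversary observes $Y=(W,\tilde Z)$ and forms an estimate $\hat J$ of $J$. Write
$$
P_0=P_{JY},\qquad Q_0=P_JP_Y,\qquad p_b=\mathbf P\big(d_H(\hat J,J)\le b\big),\qquad q_b=2^{-n}\sum_{k\le b}\binom nk .
$$
The conditional mutual information (CMI) is $\mathsf I=I(W;J|\tilde Z)=D(P_0\Vert Q_0)$. It has been linked to memorization in [3], [4].

Liu, Fan and Gündüz [1] apply the data processing inequality (DPI) to the success event and obtain
$$
D_f(P_0\Vert Q_0)\ge D_f\big(\mathrm{Ber}(p_b)\Vert \mathrm{Ber}(q_b)\big). \tag{1}
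$$
They use (1) to reduce the remainder in the Fano argument of [4, Theorem 5], and to derive bounds in Rényi and $E_\gamma$-divergence. At error rate $\tau=b/n$, all these guarantees are governed by the exponent of $q_b$,
$$
C(\tau)=\log 2-h_2(\tau).
$$

The DPI step is optimal for arbitrary pairs of measures [1]. However, $(P_0,Q_0)$ is not arbitrary. The rate $C(\tau)$ is attained by passing $J$ through a binary symmetric channel, and a learner sees neither $J$ nor the ghost points. This suggests a question that does not seem to have been asked:

> *How much information must an actual learning algorithm retain before its training set can be recovered with error rate $\tau$?*

We answer it exactly. The answer is a rate $R(\tau)$ that strictly exceeds $C(\tau)$ for all $0<\tau<1/2$. Related work is discussed further in Appendix A.

## 2. Our Contribution

We begin with the key observation. Given the model, the training point of a pair has some law $P$, and the ghost point independently has some law $Q$. The adversary therefore tests $P\otimes Q$ against $Q\otimes P$. Such tests obey a square-root law.

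**Proposition 1.** *For all probability measures $P,Q$ and all $\gamma>0$,*
$$
1-E_\gamma(P\otimes Q\Vert Q\otimes P)\le\sqrt\gamma\,\big(1-E_1(P\otimes Q\Vert Q\otimes P)\big). \tag{2}
$$
*The factor $\sqrt\gamma$ is best possible.*

*Proof sketch.* With $v(x)=Q(\mathrm dP/\mathrm dQ>x)$, the left side equals $\int_0^\infty v(x)v(x/\gamma)\,\mathrm dx$. Apply Cauchy–Schwarz. The full proof is in Appendix B. ∎

Binary symmetric channels need the factor $(1+\gamma)/2$ in place of $\sqrt\gamma$. Integrating (2) over $\gamma$ is the classical proof of Hilbert's inequality [5], and it replaces Fano's $h_2(\tau)$ by $\pi\tau$.

**Change of measure inequalities.** We solve the underlying extremal problem (Theorem 2), obtain the exact CMI trade-off for every $n$ (Theorem 3), and prove a change of measure inequality governed by $R$ (Theorem 5).

**Applications.**

- **Data memorization.** We determine the largest success probability under a CMI budget up to a factor $1+o(1)$. This improves the leading term of [1], [4]. We also find the exact recovery threshold for Rényi divergence and for model size.
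- **Exact recovery.** Recovery with $b$ expected errors implies error-free recovery with probability at least $e^{-\pi b}$, whatever $n$ is.
- **Differential privacy.** Under $(\varepsilon,\delta)$-privacy, the least error per pair has order $(1-\delta)e^{-\varepsilon/2}$. The usual testing bound gives only $(1-\delta)e^{-\varepsilon}$.

**Notation.** Logarithms are natural, $h_2$ is the binary entropy, $d_H$ is Hamming distance, and all spaces are standard Borel. The radius $b\ge0$ may be real. Any independent randomness of the adversary is appended to $W$, which changes no divergence. Thus $\hat J$ is a function of $Y$. We repeatedly use that $(W,X)$, $X'$ and $J$ are mutually independent.

## 3. Information Measures

We write $D$ for KL divergence, $D_\beta$ for Rényi divergence of order $\beta$, and
$$
E_\gamma(\mu\Vert\nu)=\sup_F\big(\mu(F)-\gamma\nu(F)\big).
$$

**Definition 1.** A *forced-choice experiment* consists of random variables $(U,A,A',K)$ such that, given $U$, the variables $A,A',K$ are independent and $K$ is a fair bit. The observation is $O=(U,A_0,A_1)$, where $A_K=A$ and $A_{1-K}=A'$. Its *Bayes error* is the least error probability in guessing $K$ from $O$.

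The *profile* of a pair $(P,Q)$ is $v(x)=Q(L>x)$, where $L$ is the density of the absolutely continuous part of $P$ with respect to $Q$. Up to null sets, the profiles form the set
$$
\mathcal V=\Big\{v:(0,\infty)\to[0,1]\ \text{nonincreasing},\ \int v\le1\Big\}.
$$
If $U$ is constant, $A\sim P$ and $A'\sim Q$, then Appendix B shows that the Bayes error and $H(K|O)$ are, respectively,
$$
\mathsf e(v)=\frac12\int_0^\infty v(x)^2\,\mathrm dx,\qquad
\mathsf h(v)=\frac12\int_0^\infty\!\!\int_0^\infty\frac{v(x)v(y)}{x+y}\,\mathrm dx\,\mathrm dy. \tag{3}
$$

**Definition 2.** For $\tau\ge0$, set
$$
c(\lambda)=\sup_{v\in\mathcal V}\big(\mathsf h(v)-\lambda\mathsf e(v)\big),\qquad
\Phi(\tau)=\inf_{0\le\lambda\le\pi}\big(c(\lambda)+\lambda\tau\big),\qquad R(\tau)=\log2-\Phi(\tau).
$$
By construction, $\Phi$ is concave, nondecreasing and $\pi$-Lipschitz.

## 4. Change of Measure Inequalities

We first compute $\Phi$. For $a>0$, consider the eigenvalue problem
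$$
\int_{-a}^a\frac{\psi(t)}{2\cosh((s-t)/2)}\,\mathrm dt=\lambda\,\psi(s),\qquad |s|\le a. \tag{4}
$$
By Jentzsch's theorem, an integral operator on a compact interval with a continuous, symmetric, strictly positive kernel has its norm as a simple eigenvalue, with a strictly positive eigenfunction. Call these $\lambda_a$ and $\psi_a$. By simplicity $\psi_a$ is even, so we can normalize it to make both
$$
P_a(\mathrm dt)=e^{t/2}\psi_a(t)\,\mathrm dt,\qquad Q_a(\mathrm dt)=e^{-t/2}\psi_a(t)\,\mathrm dt
$$
probability measures on $[-a,a]$. Their forced-choice Bayes error is
$$
\tau_a=\frac12\iint e^{-|s-t|/2}\psi_a(s)\psi_a(t)\,\mathrm ds\,\mathrm dt.
$$

**Theorem 2.**

1. *Every forced-choice experiment with Bayes error $\tau$ satisfies $H(K|O)\le\Phi(\tau)\le\pi\tau$.*
2. *The map $a\mapsto\tau_a$ is a decreasing bijection from $(0,\infty)$ to $(0,1/2)$. The pair $(P_a,Q_a)$ attains $H(K|O)=\Phi(\tau_a)$, and*
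$$
\Phi(\tau_a)=\lambda_a\tau_a+\int\log(1+e^{t-a})\,Q_a(\mathrm dt). \tag{5}
$$
3. *We have $R(\tau)>C(\tau)$ on $(0,1/2)$. Moreover, $\Phi(\tau)\sim\pi\tau$ as $\tau\downarrow0$, and $R(\tau)\sim\frac34(1-2\tau)^2$ as $\tau\uparrow1/2$.*

The proof is in Appendix C. The same function gives the answer for $n$ pairs.

**Theorem 3.** *For every $n$, $P_Z$, learning algorithm and estimator,*
$$
\mathbf E\,d_H(\hat J,J)\le n\tau\quad\Longrightarrow\quad \mathsf I\ge nR(\tau).
$$
*In particular, $H(J|Y)\le\pi\,\mathbf E\,d_H(\hat J,J)$. For every $n$, every nonatomic $P_Z$ and every $\tau\in(0,1/2)$, some algorithm and estimator have $\mathbf E\,d_H(\hat J,J)=n\tau$ and $\mathsf I=nR(\tau)$.*

*Proof.* Put $U_i=(W,\tilde Z_{-i},J_{<i})$. The pair $(X_i',J_i)$ is independent of $(U_i,X_i)$. Hence $(U_i,X_i,X_i',J_i)$ is a forced-choice experiment with observation $(Y,J_{<i})$. Its Bayes error is at most $\mathbf P(\hat J_i\ne J_i)$. Theorem 2 and concavity give
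$$
n\log2-\mathsf I=H(J|Y)=\sum_iH(J_i|Y,J_{<i})\le n\Phi(\tau).
$$

For equality, identify $P_Z$ with the uniform law on $\mathbb R/\mathbb Z$, and choose $a$ with $\tau_a=\tau$. Choose a function $g_a$ on the circle such that $\log g_a(Z)\sim Q_a$ for uniform $Z$. It is a density, since $\int e^t\,\mathrm dQ_a=1$. Output
$$
W_i=X_i-N_i \pmod 1,\qquad N_1,\dots,N_n\ \text{i.i.d. with density } g_a. \tag{6}
$$
Given $W_i$, the training point has density $g_a(\cdot-W_i)$ and the ghost point is uniform. We obtain $n$ independent experiments, each with the profile of $(P_a,Q_a)$. Apply Theorem 2(2). ∎

To bound probabilities of events, we need a version of Theorem 3 that survives conditioning.

**Lemma 4.** *Let $\tilde P$ be any law of $(J,Y)$ with $D(\tilde P\Vert P_0)\le\ell$ and $\mathbf E_{\tilde P}\,d_H(\hat J,J)\le b$. Then*
$$
H_{\tilde P}(J|Y)\le n\Phi(b/n)+20\sqrt{b\ell}+29\ell.
$$

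**Theorem 5.** *Consider any learning algorithm and estimator. If $\gamma>0$ and $\Delta:=nR(b/n)-\log\gamma>0$, then*
$$
p_b\le E_\gamma(P_0\Vert Q_0)+\exp\Big(-\frac{\Delta^2}{400b+60\Delta}\Big). \tag{7}
$$
*If $p_b>0$ and $\ell=\log(1/p_b)$, then*
$$
\mathsf I\ge p_b\big(nR(b/n)-20\sqrt{b\ell}-30\ell-1\big). \tag{8}
$$

Both results are proved in Appendix D. Table 1 compares the resulting optimal values with those for an arbitrary channel from $J$ to $Y$.

**Table 1.** Optimal values in the two models.

| Quantity | Arbitrary channel | Learning algorithm |
|---|---|---|
| Least CMI at expected error rate $\tau$ | $nC(\tau)$ | $nR(\tau)$ |
| The same, as $\tau\uparrow1/2$ | $\sim\frac n2(1-2\tau)^2$ | $\sim\frac{3n}4(1-2\tau)^2$ |
| Largest $H(J\vert Y)$ with $b$ expected errors, $n\to\infty$ | $\sim b\log n$ | $\to\pi b$ |
| Largest $p_{n\tau}$ at fixed $\mathsf I>0$, $n\to\infty$ | $\sim\mathsf I/(nC(\tau))$ | $\sim\mathsf I/(nR(\tau))$ |
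| Recovery threshold for $D_\beta/n$, $\beta>1$ | $C(\tau)$ | $R(\tau)$ |

### 4.1 Discussions

Fano's inequality is tight when the adversary is equally confident on every observation. In a forced choice, the posterior odds are a ratio of two independent likelihood ratios. An algorithm that produces confident mistakes must then also produce near-ties, which cause errors of their own. Proposition 1 quantifies this effect.

- **Comparison with [1].** The bound $p_b\le E_\gamma(P_0\Vert Q_0)+\gamma q_b$ becomes vacuous near $\log\gamma=nC(\tau)$. The second term of (7) stays exponentially small at every rate below $R(\tau)$. For small $\gamma$ the earlier bound can be better, and one may take the minimum of the two.
- **Comparison with source coding.** The learner acts as an encoder of $X$, and only the decoder has the side information $\tilde Z$. Thus $R-C$ is a rate loss of the kind found by Wyner and Ziv [6]. Theorem 2 solves the corresponding optimization problem for this source.

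## 5. Data Memorization

The first two consequences are sharp forms of the memorization bounds in [1]. All proofs for this section are in Appendix E.

**Corollary 6.** *Fix $\tau\in(0,1/2)$ and budgets $I_n\ge e^{-o(n)}$. Over all data distributions, algorithms and estimators with $\mathsf I\le I_n$,*
$$
\sup p_{n\tau}=(1+o(1))\min\Big\{1,\frac{I_n}{nR(\tau)}\Big\}.
$$

**Corollary 7.** *Fix $\tau\in(0,1/2)$ and $\beta\in(1,\infty]$.*

1. *Let $r<R(\tau)$. If $D_\beta(P_0\Vert Q_0)\le nr$, or if $W$ takes at most $e^{nr}$ values, then $p_{n\tau}\le2e^{-\kappa n}$ for some $\kappa=\kappa(\tau,r,\beta)>0$.*
2. *Let $r>R(\tau)$ and let $P_Z$ be nonatomic. For large $n$ there are algorithms with at most $e^{nr}$ outputs and $D_\infty(P_0\Vert Q_0)\le nr$, and estimators for them with $p_{n\tau}\to1$.*

The next statement involves no information measure.

**Corollary 8.** *Let $p^\star$ be the largest probability of recovering all of $J$ from $Y$. For every estimator $\hat J$, and every $b$ with $\ell=\log(1/p_b)<\infty$,*
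$$
p^\star\ge\exp\big(-\pi\,\mathbf E\,d_H(\hat J,J)\big),\qquad
p^\star\ge\exp\big(-\pi b-20\sqrt{b\ell}-30\ell\big).
$$

For example, a model that allows recovery with one expected error allows exact recovery with probability at least $e^{-\pi}>0.04$. A channel that flips one uniformly chosen bit of $J$ has $p^\star=1/n$.

## 6. Memorization and Differential Privacy

For an $(\varepsilon,\delta)$-differentially private algorithm, with neighbors differing by the replacement of one record, the usual testing bound [14] is $\mathbf P(\hat J_i\ne J_i)\ge(1-\delta)/(1+e^\varepsilon)$. The square-root law improves it for every $\varepsilon>0$ and $\delta<1$.

**Proposition 9.** *Every $(\varepsilon,\delta)$-differentially private algorithm satisfies*
$$
\mathbf P(\hat J_i\ne J_i)\ge\tfrac12(1-\delta)e^{-\varepsilon/2}\qquad\text{for all } i.
$$
*For nonatomic $P_Z$, the error $(1-\delta)/(1+e^{\varepsilon/2})$ is attainable.*

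The proof is in Appendix F.

## 7. Concluding Remarks and Limitations

The independence of the ghost sample changes the information needed for recovery at first order. The exact rate is given by (4) and (5).

The i.i.d. assumption matters. If the supersample is fixed and known to the algorithm, then $J$ can be read from the training set and Fano's inequality is tight. Our converses hold for every $P_Z$, but attainment is proved only for nonatomic $P_Z$. The constants in (7) are not optimized, and we do not determine the best decay exponent below the threshold. We also do not treat more than two candidates per training point.

## Appendix A. More on Related Work

**Memorization and Fano inequalities.** The closest results are the recovery bounds of [1], [4]. Recent extensions of Fano's inequality [16] concern general experiments, and the sharpened CMI bounds of [17] concern generalization error. For unrestricted pairs, the least Jensen–Shannon divergence at a given total variation is attained by a binary symmetric pair [12]. Theorem 2 solves this problem for pairs of the form $(P\otimes Q,Q\otimes P)$.

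**Signal detection.** The success probability of a two-alternative forced choice is the area under the ROC curve, and the first formula in (3) is known in that language [9]. Writing conditional entropy as an integral of Bayes risks is also standard [10], [11]. Truncations of Hilbert's form were studied in [15]. We are not aware of an earlier link between this form and forced-choice entropy.

**Coding with side information.** The chain-rule step in Theorem 3 follows the Wyner–Ziv converse [6]. Lemma 4 uses the conditioning method and auxiliary variables of Tyagi and Watanabe [7], who build on Oohama [13]. Their strong converse is for finite alphabets. Here Proposition 1 gives a remainder that depends on neither the alphabet nor $n$. The code in Corollary 7 comes from [8].

## Appendix B. Proofs of Proposition 1 and (3)

Let $m_0,m_1$ be densities of $P\otimes Q$ and $Q\otimes P$ with respect to a common measure. Decompose $P=LQ+P_\perp$. The measures $Q\otimes Q$, $P_\perp\otimes Q$ and $Q\otimes P_\perp$ are mutually singular. Therefore, with $L,L'$ independent copies under $Q$,
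$$
\int\min(m_0,sm_1)=\mathbf E\min(L,sL')=\int_0^\infty v(x)v(x/s)\,\mathrm dx\le\sqrt s\int v^2. \tag{9}
$$
The last step is Cauchy–Schwarz, and it is an equality at $s=1$. The left side equals $1-E_s(P\otimes Q\Vert Q\otimes P)$, which proves (2). The Bayes error is $\frac12\int\min(m_0,m_1)=\mathsf e(v)$.

Let $\rho$ be the posterior odds against the true bit, so that $H(K|O)=\mathbf E\log(1+\rho)$. Given $K=0$ we have $\rho=m_1/m_0$, and given $K=1$ we have $\rho=m_0/m_1$. By symmetry, $\mathbf E\min(\rho,s)$ equals the left side of (9). Since
$$
\log(1+\rho)=\int_0^\infty\frac{\min(\rho,s)}{(1+s)^2}\,\mathrm ds,
$$
the substitution $y=x/s$ gives
$$
H(K|O)=\iint\frac{v(x)v(x/s)}{(1+s)^2}\,\mathrm dx\,\mathrm ds=\iint\frac{x\,v(x)v(y)}{(x+y)^2}\,\mathrm dx\,\mathrm dy=\mathsf h(v). \tag{10}
$$
The last step symmetrizes in $x$ and $y$. As $\int_0^\infty\sqrt s\,(1+s)^{-2}\mathrm ds=\pi/2$, (9) and (10) yield Hilbert's inequality $\mathsf h(v)\le\pi\mathsf e(v)$. This calculation is valid for every nonnegative $v\in L^2$.

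For a general forced-choice experiment with Bayes error $\tau$, condition on $U$ and average to obtain
$$
\mathbf E\min(\rho,s)\le2\tau\sqrt s,\qquad\text{hence}\qquad \mathbf P(\rho>s)\le2\tau/\sqrt s. \tag{11}
$$

**Sharpness.** Let $w_N(x)=\min(1,x^{-1/2})\mathbf 1\{x<N\}$ for $N>1$. Then
$$
\int w_N^2=1+\log N,\qquad \int w_N(x)w_N(x/s)\,\mathrm dx\ge\sqrt s\,(\log N-|\log s|).
$$
A dilation $w\mapsto w(\cdot/\sigma)$ multiplies both integrals, as well as $\int w$ and $\mathsf h(w)$, by $\sigma$. So $w_N$ can be dilated into $\mathcal V$ without changing any ratio. Letting $N\to\infty$ shows that (2) is sharp. By Fatou's lemma in (10), we also have $\mathsf h(w_N)/\mathsf e(w_N)\to\pi$. Consequently,
$$
c(\pi)=0,\qquad c(\lambda)>0\quad\text{for }\lambda<\pi. \tag{12}
$$

## Appendix C. Proof of Theorem 2

Given $U$, the profile $v$ satisfies $\mathsf h(v)\le c(\lambda)+\lambda\mathsf e(v)$. Average over $U$, minimize over $\lambda$ and use (12). This proves part 1.

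**Step 1: existence of a maximizer.** Every $v\in\mathcal V$ satisfies $v(x)\le\min(1,1/x)$. By Helly's selection theorem, Fatou's lemma and dominated convergence, $\mathcal V$ is compact in $L^2$. The operator
$$
\mathcal Cv(x)=\int_0^\infty\frac{v(y)}{x+y}\,\mathrm dy
$$
is bounded on $L^2$ by Hilbert's inequality. Hence $\mathsf h$ and $\mathsf e$ are continuous, and $c(\lambda)$ is attained. Fix $\lambda\in(0,\pi)$ and a maximizer $v$, and write $c=c(\lambda)>0$.

**Step 2: its shape.** By dilation, every nonincreasing integrable $w:(0,\infty)\to[0,1]$ satisfies
$$
\mathsf h(w)-\lambda\mathsf e(w)-c\int w\le0 .
$$
At $w=v$ the left side is $c(1-\int v)\ge0$. So $\int v=1$, and $v$ maximizes this functional over the convex set of all such $w$. Differentiating along the segment from $v$ to $w$ gives
$$
\int(F-v)(w-v)\le0,\qquad F:=(\mathcal Cv-c)/\lambda. \tag{13}
$$

The function $\mathcal Cv$ is smooth with negative derivative, tends to $\infty$ at $0$, and is at most $1/x$. Thus $w=\min(1,\max(F,0))$ is admissible. For this $w$ we have $(F-v)(w-v)\ge(w-v)^2$ pointwise, so (13) forces $v=w$ almost everywhere. There are therefore $0<x_0<x_1<\infty$ with
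$$
v=1\ \text{on }(0,x_0],\qquad \lambda v=\mathcal Cv-c\ \text{on }[x_0,x_1],\qquad v=0\ \text{on }[x_1,\infty). \tag{14}
$$

**Step 3: the eigenfunction.** Let $m=-v'$, which is positive on $(x_0,x_1)$. By Fubini's theorem, $\mathcal Cv(x)=\int m(y)\log(1+y/x)\,\mathrm dy$. Differentiating (14) gives
$$
\lambda\,x\,m(x)=\int_{x_0}^{x_1}\frac{y\,m(y)}{x+y}\,\mathrm dy .
$$
Hence $\psi(t)=e^{3t/2}m(e^t)$ is a positive eigenfunction of the kernel in (4) on $[\log x_0,\log x_1]$. Write this interval as $[t_0-a,t_0+a]$.

A positive function cannot be orthogonal to the principal eigenfunction. So $\lambda=\lambda_a$, and $\psi$ is a multiple of $\psi_a(\cdot-t_0)$. Also,
$$
\int e^{-t/2}\psi=\int m=1,\qquad \int e^{t/2}\psi=\int v=1 .
$$
Since $\psi_a$ is even, the ratio of these integrals is $e^{-t_0}$. Thus $t_0=0$, $\psi=\psi_a$, and $v$ is the profile $v_a$ of $(P_a,Q_a)$. Evaluating (14) at $x_1=e^a$ gives
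$$
c(\lambda_a)=\int\log(1+e^{t-a})\,Q_a(\mathrm dt).
$$

**Step 4: the whole curve.** For $a<a'$, the extension of $\psi_a$ by zero has Rayleigh quotient $\lambda_a$ on $[-a',a']$ and is not strictly positive. Hence $\lambda_a<\lambda_{a'}$. The kernel integrates to $\pi$ over $\mathbb R$, so all $\lambda_a\le\pi$, and strict monotonicity gives $\lambda_a<\pi$. By Step 3, every $\lambda\in(0,\pi)$ occurs.

Therefore $a\mapsto\lambda_a$ is a homeomorphism onto $(0,\pi)$, and $v_a$ is the unique maximizer at $\lambda_a$. Compactness and uniqueness make $v_a$, and hence $\tau_a=\mathsf e(v_a)$, continuous in $a$. Adding the two strict optimality inequalities for $a<a'$ gives $(\lambda_{a'}-\lambda_a)(\tau_a-\tau_{a'})>0$. So $\tau_a$ is strictly decreasing.

Since $e^{-a}/2\le\tau_a\le1/2$, we have $\tau_a\to1/2$ as $a\downarrow0$. As $a\to\infty$, any limit point $v$ of $v_a$ satisfies $\mathsf h(v)=\pi\mathsf e(v)$. Then (9) is an equality for almost every $s$. Its left side is at most $1$, so taking $s$ large forces $v=0$. Thus $\tau_a\to0$.

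Finally, $c(\lambda)+\lambda\tau_a\ge\mathsf h(v_a)$ for every $\lambda$, with equality at $\lambda_a$. This proves part 2.

**Step 5: comparison and endpoints.** By (5), $\pi\ge\Phi(\tau_a)/\tau_a\ge\lambda_a\to\pi$ as $a\to\infty$.

Let $T\sim P_a$ and $T'\sim Q_a$ be independent, and put $\eta=(1+e^{|T-T'|})^{-1}$. This is the posterior error probability, so $\tau_a=\mathbf E\eta$ and $\Phi(\tau_a)=\mathbf E\,h_2(\eta)$. Since $\eta$ is not constant, strict concavity gives $\Phi(\tau_a)<h_2(\tau_a)$.

Equation (4) implies $\max\psi_a/\min\psi_a\le\cosh a$. As $a\downarrow0$, the bounded variables $T/a$ and $T'/a$ therefore converge in law to independent uniforms on $[-1,1]$. It follows that
$$
1-2\tau_a=\mathbf E\tanh\frac{|T-T'|}2\sim\frac a3,\qquad R(\tau_a)\sim\frac{\mathbf E(T-T')^2}{8}\sim\frac{a^2}{12}.
$$
This proves part 3. ∎

## Appendix D. Proofs of Lemma 4 and Theorem 5

### D.1 Proof of Lemma 4

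We may assume $\ell<\infty$. This time put
$$
U_i=(W,X_{<i},\tilde Z_{>i}),\qquad O_i=(U_i,\tilde Z_i).
$$
Let $\mu_i$ be the law of $(U_i,X_i,X_i',J_i)$ under $\tilde P$, and let
$$
\nu_i=\tilde P_{U_iX_i}\otimes P_Z\otimes\mathrm{Ber}(1/2).
$$
Then $\nu_i$ is a forced-choice experiment with observation $O_i$. Denote its Bayes error by $e_i$, and put $b'=\sum_ie_i$.

**Step 1: two chain rules.** Let $d_i=D(\mu_i\Vert\nu_i)$ and $G_i=(W,X,X'_{>i},J_{>i})$. Under $P_0$, the law of $(X_i',J_i)$ given $G_i$ is $P_Z\otimes\mathrm{Ber}(1/2)$. Also, $(U_i,X_i)$ is a function of $G_i$. Convexity and the chain rule, taken in decreasing order of $i$, give
$$
\sum_id_i\le\sum_i\mathbf E_{\tilde P}\,D\big(\tilde P_{X_i'J_i|G_i}\,\Vert\, P_Z\otimes\mathrm{Ber}(1/2)\big)\le\ell. \tag{15}
$$

Next, $(Y,J_{<i})$ is in bijection with $(O_i,X'_{<i},J_{<i})$. Under $P_0$, the pair $(X'_{<i},J_{<i})$ is independent of $(O_i,J_i)$. So the $P_0$-law of $J_i$ given $(Y,J_{<i})$ depends only on $O_i$. With $k_i=I_{\tilde P}(J_i;Y,J_{<i}\,|\,O_i)$, the chain rule in increasing order gives
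$$
\sum_ik_i\le\sum_i\mathbf E_{\tilde P}\,D\big(\tilde P_{J_i|Y,J_{<i}}\,\Vert\,(P_0)_{J_i|O_i}\big)\le\ell. \tag{16}
$$

**Step 2: the errors.** Squared Hellinger distance is at most KL divergence. Hence, for any measures $\mu,\nu$ and any event $F$,
$$
\big|\sqrt{\mu(F)}-\sqrt{\nu(F)}\big|\le\sqrt{D(\mu\Vert\nu)}. \tag{17}
$$
Let $\tilde e_i$ be the Bayes error for $J_i$ given $O_i$ under $\mu_i$. Applying (17) to the error event of its Bayes rule gives $\sqrt{e_i}\le\sqrt{\tilde e_i}+\sqrt{d_i}$.

Now draw $(Y,J_{<i})$ from $\tilde P$, and draw $J_i$ from $\tilde P_{J_i|O_i}$. Under this law, $\hat J_i$ errs with probability at least $\tilde e_i$. The divergence of $\tilde P_{Y,J_{\le i}}$ from this law is $k_i$. A second use of (17) yields
$$
\sqrt{e_i}\le\sqrt{\tilde P(\hat J_i\ne J_i)}+\sqrt{k_i}+\sqrt{d_i}.
$$
By Minkowski's inequality, (15) and (16),
$$
\sqrt{b'}\le\sqrt b+2\sqrt\ell. \tag{18}
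$$

**Step 3: the entropies.** Put $\xi_i=-\log\nu_i(J_i|O_i)$. By (11), $\nu_i(\xi_i>t)\le2e_i(e^t-1)^{-1/2}$.

The function $(e^t-1)^{-1/2}$ has integral $\pi$ over $(0,\infty)$, and is a positive combination of the exponentials $e^{-(j+1/2)t}$, $j\ge0$. For $0<\theta<1/2$, multiplication by $e^{\theta t}$ increases the integral of each exponential by a factor of at most $1/(1-2\theta)$. Therefore
$$
\mathbf E_{\nu_i}\big[e^{\theta\xi_i}-1-\theta\xi_i\big]\le2e_i\theta\int_0^\infty\frac{e^{\theta t}-1}{\sqrt{e^t-1}}\,\mathrm dt\le\frac{4\pi e_i\theta^2}{1-2\theta}.
$$
Theorem 2 gives $\mathbf E_{\nu_i}\xi_i\le\Phi(e_i)$. Gibbs' inequality, the Donsker–Varadhan inequality and $\log x\le x-1$ now give
$$
H_{\mu_i}(J_i|O_i)\le\mathbf E_{\mu_i}\xi_i\le\frac{d_i+\log\mathbf E_{\nu_i}e^{\theta\xi_i}}{\theta}\le\Phi(e_i)+\frac{4\pi e_i\theta}{1-2\theta}+\frac{d_i}\theta .
$$

Since $O_i$ is a function of $(Y,J_{<i})$, the sum of the left sides is at least $H_{\tilde P}(J|Y)$. Sum over $i$, set $\theta=1/(2+x)$ and take the infimum over $x>0$:
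$$
H_{\tilde P}(J|Y)\le n\Phi(b'/n)+4\sqrt{\pi b'\ell}+2\ell .
$$
Because $\Phi$ is nondecreasing and $\pi$-Lipschitz, (18) bounds this by
$$
n\Phi(b/n)+(4\pi+4\sqrt\pi)\sqrt{b\ell}+(4\pi+8\sqrt\pi+2)\ell .
$$
The two coefficients are less than $20$ and $29$. ∎

### D.2 Proof of Theorem 5

Let $\Lambda=\mathrm dP_0/\mathrm dQ_0$ and $B=\{d_H(\hat J,J)\le b\}$. If $\tilde P(B)=1$ and $D(\tilde P\Vert P_0)\le\ell$, then the chain rule and Lemma 4 give
$$
D(\tilde P\Vert Q_0)\ge n\log2-H_{\tilde P}(J|Y)\ge nR(b/n)-20\sqrt{b\ell}-29\ell. \tag{19}
$$

For (7), put $p=\int_B\min(\Lambda,\gamma)\,\mathrm dQ_0$, so that $p_b\le E_\gamma(P_0\Vert Q_0)+p$. We may assume $p>0$. Take
$$
\mathrm d\tilde P=p^{-1}\mathbf 1_B\min(\Lambda,\gamma)\,\mathrm dQ_0,\qquad \ell=\log(1/p).
$$
Then $D(\tilde P\Vert P_0)\le\ell$ and $D(\tilde P\Vert Q_0)\le\log\gamma+\ell$. By (19), $\Delta\le20\sqrt{b\ell}+30\ell$. This implies $\Delta^2\le(400b+60\Delta)\ell$. Indeed, the claim is immediate if $\Delta\le30\ell$, and otherwise it follows from $(\Delta-30\ell)^2\le400b\ell$. Since $p=e^{-\ell}$, we obtain (7).

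For (8), take $\tilde P=P_0(\cdot|B)$ and $\ell=\log(1/p_b)$. As $t\log t-t+1\ge0$,
$$
\mathsf I=\int(\Lambda\log\Lambda-\Lambda+1)\,\mathrm dQ_0\ge\int_B(\Lambda\log\Lambda-\Lambda)\,\mathrm dQ_0=p_b\big(D(\tilde P\Vert Q_0)-\ell-1\big).
$$
Apply (19). ∎

## Appendix E. Details on Data Memorization

**Proof of Corollary 6.** Let $t_n=\min\{1,I_n/(nR(\tau))\}$. If $p_{n\tau}\ge t_n$, then $\ell\le\log(1/t_n)=o(n)$. Inequality (8) then gives $p_{n\tau}\le(1+o(1))t_n$, uniformly over algorithms.

For the lower bound, put $\tau'=\tau-n^{-1/3}$. Run algorithm (6) for $\tau'$ with probability $\min\{1,I_n/(nR(\tau'))\}$, and otherwise output a special symbol. The CMI is at most $I_n$. When (6) is run, the number of errors is $\mathrm{Binomial}(n,\tau')$, which is at most $n\tau$ with probability tending to one. Continuity of $R$ completes the proof. ∎

**Proof of Corollary 7.** If $W$ takes at most $M$ values, then
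$$
e^{D_2(P_0\Vert Q_0)}=\mathbf E_{\tilde Z}\sum_w\frac{\mathbf E_J\big[P(w|\tilde Z,J)^2\big]}{\mathbf E_J\big[P(w|\tilde Z,J)\big]}\le M .
$$
Together with monotonicity in $\beta$, this reduces part 1 to a bound on $D_\beta$ with $\beta<\infty$. Markov's inequality gives
$$
E_\gamma(P_0\Vert Q_0)\le P_0(\Lambda>\gamma)\le e^{(\beta-1)(nr-\log\gamma)} .
$$
Use (7) with $\log\gamma=n(r+R(\tau))/2$.

For part 2 we use [8, Theorem 3], which states the following. Fix a source $X$, side information $\tilde Z$, a test channel $P_{V|X}$, a distortion $d$ and a reproduction map $z(V,\tilde Z)$. Suppose the information densities $\iota(V;X)$ and $\iota(V;\tilde Z)$ exist. Then there is a code with $M$ messages, whose encoder sees only $X$, that has distortion at most $b$ with probability at least
$$
\mathbf E\left[\frac{\mathbf 1\{d(X,z(V,\tilde Z))\le b\}}{1+M^{-1}e^{\iota(V;X)-\iota(V;\tilde Z)}}\right]. \tag{20}
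$$

Choose $a$ and $r'$ with $\tau_a<\tau$ and $R(\tau_a)<r'<r$. Let $V$ be the output of (6). Let $z$ select the more likely point of each pair, and let $d$ count unequal coordinates. Then
$$
\iota(V;X)-\iota(V;\tilde Z)=\sum_i\log\frac{2g_a(X_i-V_i)}{g_a(X_i-V_i)+g_a(X_i'-V_i)}
$$
is a sum of bounded i.i.d. terms with mean $R(\tau_a)$. With $M=\lceil e^{nr'}\rceil$ and $b=n\tau$, the law of large numbers shows that (20) tends to one. The two points of a pair are almost surely distinct, so each correctly reproduced $X_i$ reveals $J_i$.

Let $W$ be the message of this code, replaced by a uniform message with probability $1/n$. The success probability still tends to one. Also $P(w|\tilde Z)\ge1/(nM)$, so $D_\infty(P_0\Vert Q_0)\le\log(nM)\le nr$ for large $n$. ∎

**Proof of Corollary 8.** Under any law of $(J,Y)$, Jensen's inequality gives $\mathbf E\max_jP(j|Y)\ge e^{-H(J|Y)}$. The first claim now follows from Theorem 3.

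For the second, use the best estimator for $\tilde P=P_0(\cdot|B)$. Since $P_0\ge p_b\tilde P$, it succeeds under $P_0$ with probability at least $p_be^{-H_{\tilde P}(J|Y)}$. Apply Lemma 4 and $n\Phi(b/n)\le\pi b$. ∎

## Appendix F. Proof of Proposition 9

Consider the forced-choice experiment for $J_i$ with $U=(W,\tilde Z_{-i},J_{-i})$, and let $\tau$ be its Bayes error. Then $\tau\le\mathbf P(\hat J_i\ne J_i)$.

Let $M_0,M_1$ be the laws of the observation given $J_i=0$ and $J_i=1$. They agree on $(\tilde Z,J_{-i})$, and their conditional laws of $W$ come from neighboring datasets. For $\gamma=e^\varepsilon$, both $E_\gamma(M_0\Vert M_1)$ and $E_\gamma(M_1\Vert M_0)$ are therefore at most $\delta$. By (11),
$$
1-\delta\le1-\tfrac12\big(E_\gamma(M_0\Vert M_1)+E_\gamma(M_1\Vert M_0)\big)=\mathbf E\min(\rho,\gamma)\le2\tau e^{\varepsilon/2}.
$$

For attainment, work on the circle and put $q=1/(1+e^{\varepsilon/2})$. Independently for each $i$, publish $X_i$ with a flag with probability $\delta$. Otherwise publish $X_i-N_i$, where the density of $N_i$ is proportional to $e^\varepsilon$ on an arc of length $q$ and to $1$ elsewhere. This algorithm is $(\varepsilon,\delta)$-differentially private.

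In the unflagged case, the training point lies in the translated arc with probability $1-q$, and the ghost point with probability $q$. The adversary chooses the point in the arc and breaks ties at random. It errs with probability $q^2+q(1-q)=q$, so the overall error is $(1-\delta)q$. ∎
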